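\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\St}{St}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Selection of minima and sharp thresholds for SGD]{Selection of minima and sharp thresholds for stochastic gradient descent in multi-spiked tensor PCA}
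\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-spiked tensor PCA, online stochastic gradient descent, critical step size, explosive diffusion, oracle complexity}

\begin{abstract}
We study online stochastic gradient descent (SGD) on the Stiefel manifold for the multi-spiked tensor model of order $p\ge3$ in dimension $N$, with Gaussian noise and a number $r$ of spikes that may grow with $N$. Ben Arous, Gerbelot and Piccolo showed that, for fixed $r$ and small steps, the initialization determines the recovered permutation of the spikes. We solve the dynamics at the step sizes where the gradient noise matters. The correlations between estimators and spikes behave as independent diffusions that explode in finite time, and the spikes are recovered according to the greedy matching of the explosion times. This has two consequences. First, the step size selects the minimum. With many spikes, small steps reach an asymptotically optimal permutation, while large steps reach asymptotically the worst one. For fixed $r$, large steps give exactly the reversed order. Second, the sample complexity has a sharp threshold. For $1\ll r\le N^{1-\zeta}$ spikes of strength $\lambda$, SGD with one estimator and an explicit step-size schedule finds a spike from $(1+\eps)c_p\lambda^{-2}(N/\log r)^{p-2}$ samples, where $c_p$ is explicit and $c_3=\pi^2/96$. No adaptive algorithm that evaluates one gradient per sample improves on the constant $c_p$.
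\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A non-convex loss in high dimensions usually has many minima. A theory of stochastic gradient descent (SGD) should say which one is found and how many samples this takes. Tensor PCA \cite{RM} is a standard model for both questions. A random initial point has correlation of order $N^{-1/2}$ with the signal, the population loss is flat there, and nearly all samples are spent on leaving this region \cite{BGJ21}.

Ben Arous, Gerbelot and Piccolo \cite{BGP} analyzed the model with a fixed number of orthogonal spikes. For tensors of order $p\ge3$ they proved that $M\gg N^{p-2}\log N$ samples suffice to recover all spikes, under a sign condition on the initialization when $p$ is odd. The spikes are found one at a time, and each recovery suppresses the correlations in its row and column. They called this \emph{sequential elimination}. The resulting permutation is read off from the initial correlations by a greedy rule. Their steps are small enough for the gradient noise to be negligible, and they leave critical step sizes and diffusive limits open.

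This leaves three questions. (1) What replaces the greedy rule when the noise matters? (2) Does the noise push SGD toward better or worse minima? (3) How many samples does SGD need with the best step sizes, and can another use of the same gradients do better?

We answer these questions, and we let the number of spikes grow polynomially. Each pair of a spike and an estimator carries an independent random clock, the explosion time of a one-dimensional diffusion. A pair is matched when its clock rings, unless its spike or its estimator is already taken. For large steps this rule forgets the initialization and, for the likelihood loss of \cite{BGP}, selects the worst permutation. When there are many clocks, the first ones ring because of a large deviation of the noise. Optimizing this deviation over the step sizes gives the exact sample complexity. With a single estimator, the same constant bounds every first-order algorithm.

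\subsection{Setting}

Fix $p\ge3$, $\Lambda\ge1$ and $\zeta\in(0,1)$. We observe independent tensors
\[
Y^\ell=W^\ell+\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p},\qquad 1\le \ell\le M,
\]
where $W^\ell$ has i.i.d.\ standard Gaussian entries and $V=[v_1,\dots,v_r]$ has orthonormal columns in $\R^N$. The estimator $X=[x_1,\dots,x_k]$ lies in $\St(N,k)=\{X\in\R^{N\times k}:X^\top X=I\}$, and the loss is
\[
\mathcal L(X;Y)=-\sum_{j=1}^kw_j\langle Y,x_j^{\otimes p}\rangle .
\]
The signal-to-noise ratios (SNRs) $\lambda_i$ and the weights $w_j$ lie in $[1/\Lambda,\Lambda]$ and may depend on $N$. The choice $k=r$, $w_j=\lambda_j$ gives the likelihood loss of \cite{BGP}. In terms of the \emph{correlations} $m_{ij}=\langle v_i,x_j\rangle$, the population loss is $-\sqrt NF(X)$, where
\[
F(X)=\sum_{i,j}\lambda_iw_jm_{ij}^p .
\]

Let $\sym(A)=(A+A^\top)/2$, and let $\Pi_X(A)=A-X\sym(X^\top A)$ be the projection on the tangent space at $X$. Online SGD starts from a uniform $X_0\in\St(N,k)$ and iterates
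\begin{equation}\label{eq:sgd}
X_\ell=(X_{\ell-1}+\Delta_\ell)(I+\Delta_\ell^\top\Delta_\ell)^{-1/2},\qquad
\Delta_\ell=-\frac{\delta_\ell}{N}\,\Pi_{X_{\ell-1}}\big(\nabla\mathcal L(X_{\ell-1};Y^\ell)\big).
\end{equation}
The step sizes are deterministic and positive. We write them as
\[
\delta_\ell=\sigma_\ell N^{-(p-3)/2}
\]
and call $(\sigma_\ell)_{\ell\ge1}$ the \emph{schedule}. The results of \cite{BGP} concern constant schedules with $\sigma\ll1/\log N$.

We say that column $j$ has \emph{recovered} spike $i$ if $|m_{ij}|\ge1-N^{-1/3}$. We write $a\ll b$ if $a/b\to0$ as $N\to\infty$, and ``with high probability'' means with probability tending to one. Throughout, $c=c(p,\zeta)>0$ is the small constant of Theorem~\ref{thm:race}.

\subsection{Main results}

\subsubsection{Selection of the minimum}
Let $k=r$. For each permutation $\pi$, the frame $x_j=v_{\pi(j)}$ is a strict local maximum of $F$ with value $\sum_jw_j\lambda_{\pi(j)}$. Let $F_{\max}$ and $F_{\min}$ be the largest and the smallest of these values. The first is attained by sorting the weights and the SNRs in the same order, and it is the global maximum of $F$. The second is attained by sorting them in opposite orders.

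\begin{thm}[Selection]\label{thm:select}
Let $k=r\le N^c$, let $\sigma_\ell\equiv\sigma$, and let $M=\lfloor N^{p-2+c}\rfloor$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $r\to\infty$ and $N^{-c}\le\sigma\ll(\log r)^{(p-2)/2}$, then $X_M$ has recovered all but $o(r)$ spikes, and $F(X_M)=(1-o(1))F_{\max}$.
\item[(b)] If $(\log 2r)^{(p-2)/2}\ll\sigma\ll(\log N)^{(p-2)/2}$, then $X_M$ has recovered all spikes, and $F(X_M)=(1+o(1))F_{\min}$. If column $j$ recovers spike $i$, it does so after
\[
N^{p-2}\exp\Big((1+o(1))\,\frac{p-2}{2p}\Big(\frac{\sigma w_j}{2\lambda_i}\Big)^{2/(p-2)}\Big)
\]
steps. If $r$ and $\lambda_1>\dots>\lambda_r$ are fixed and $w_j=\lambda_j$, then column $j$ recovers spike $r+1-j$ for every $j$.
\item[(c)] If $\sigma\gg(\log N)^{(p-2)/2}$, then for every fixed $A$ all correlations remain $O(\sqrt{\log N/N})$ for $N^A$ steps.
\end{enumerate}
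\end{thm}

The selection in (b) takes place before any correlation is macroscopic. SGD does not visit the better minima and then leave them.

\begin{rmk}\label{rmk:sort}
The reversal can be put to use. Let $r$ and $\lambda_1>\dots>\lambda_r$ be fixed, let $k\le r$, and take any fixed weights $w_1<\dots<w_k$. For $\sigma$ as in (b), the same proof shows that column $j$ recovers spike $j$ for all $j\le k$, with high probability. Thus SGD returns the $k$ strongest spikes in order, however small the gaps. The exact recovery statement of \cite{BGP} needs large ratios between the SNRs.
\end{rmk}

\subsubsection{Sample complexity}
Now let all SNRs equal $\lambda$ and all weights equal $w$. Define
\[
M_*(n)=\frac{c_p}{\lambda^2}\Big(\frac{N}{\log n}\Big)^{p-2},\qquad
c_p=\frac1p\Big(\frac{p-2}{2}\Big)^{p-2}\bigg(\frac{\pi}{(p-1)^2\sin\frac{\pi}{p-1}}\bigg)^{p-1}.
\]

\begin{thm}[Sharp thresholds]\label{thm:sharp}
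Let $r\le N^{1-\zeta}$, $k\le N^c$ and $rk\to\infty$. Fix $\eps\in(0,1)$. The following hold with high probability.
\begin{enumerate}
\item[(a)] With a suitable schedule, $(1+\eps)M_*(rk)$ samples suffice to recover a spike.
\item[(b)] With any schedule, all correlations remain $O(\sqrt{\log N/N})$ for $(1-\eps)M_*(rk)$ steps.
\item[(c)] Let $k\ge r$. With a suitable schedule, $(1+\eps)M_*(k)$ samples suffice to recover all but $o(r)$ spikes, and all of them if $k\ge2r$.
\item[(d)] Let $k\ge r$. With any schedule taking values in $[N^{-c},N^c]$, only $o(r)$ spikes are recovered within $(1-\eps)M_*(k)$ steps.
\end{enumerate}
\end{thm}

For $k=r$ the recovered fraction therefore jumps from $0$ to $1$ at $M_*(r)$. For fixed $r$, using $k\to\infty$ columns saves exactly a factor $(\log k)^{p-2}$. The schedule is given in \eqref{eq:schedule}. It first decreases and then increases.

A \emph{first-order algorithm} chooses at step $\ell$ a unit vector $x$, as an arbitrary function of its past observations and of internal randomness. It then observes $\nabla_x\langle Y^\ell,x^{\otimes p}\rangle$. After $M$ steps it outputs a unit vector $\hat v$. Its memory and computation are unrestricted.

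\begin{thm}[Optimality of SGD]\label{thm:oracle}
Let $1\ll r\ll N$, let $V$ be uniform on $\St(N,r)$, and let $M\le(1-\eps)M_*(r)$ for a fixed $\eps>0$. For every first-order algorithm, $\max_i|\langle\hat v,v_i\rangle|=O(\sqrt{\log r/N})$ with high probability.
\end{thm}

SGD with $k=1$ is a first-order algorithm. By Theorems~\ref{thm:sharp}(a) and~\ref{thm:oracle}, it is optimal in this class, including the constant, for all $1\ll r\le N^{1-\zeta}$.

Our results are restricted to Gaussian noise and $p\ge3$, whereas \cite{BGP} also treats sub-Gaussian noise and $p=2$. We have not optimized $c$, and we do not cover the case where both $r$ and $k$ are large powers of $N$.

\subsection{Related works}

The closest work is \cite{BGP}, from which we take the model, the algorithm and the picture of sequential elimination. For one spike, the scale $N^{p-2}$ for gradient methods was identified in \cite{BGJ20,BGJ21}. Ben Arous, Gheissari and Jagannath \cite{BGJ24} derived diffusion limits for SGD near the equator at critical step sizes, including for rank-one tensor PCA. Our diffusion is of the same kind. Their limits are weak limits for finitely many statistics. We need polynomially many statistics, polynomially long times and events of polynomially small probability.

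For power iteration, selection of a spike by the initialization appears in \cite{HHYC}. Wu and Zhou \cite{WZ} reduced rank-one power iteration to a noisy polynomial recursion. They showed that rare fluctuations lower its threshold by a polylogarithmic factor, at the price of many iterations on the same tensor. The escape in Theorem~\ref{thm:select}(b) has the same origin.

Greedy selection with growing rank has been established for shallow networks trained with small steps \cite{RNWL,WPDK}, with sample complexities determined up to factors polynomial in the rank or logarithmic in the dimension. Yarotsky, Golikov and Gusev \cite{YGG} describe a tensor gradient flow by a greedy matching of clocks. In these works the selection is made by the initialization. For quadratic problems, the gain from overparameterization is computed in \cite{AKLS}, and a phase transition for online PCA is found in \cite{Dey}.

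Simchowitz, El Alaoui and Recht \cite{SER} bounded the overlap of adaptive queries in matrix PCA by a recursion on likelihood ratios. Our proof of Theorem~\ref{thm:oracle} shares this idea. Khoury \cite{Kh} determines, up to constant factors, the number of exact queries needed for a single cubic tensor. Optimal first-order methods with a bounded number of iterations are characterized in \cite{CMW}. Smoothing, averaging and matrix parameterizations need far fewer than $N^{p-2}$ samples \cite{BCR,DNGL,DGLF,DS}. They extract more than one gradient from each sample, so they do not contradict Theorem~\ref{thm:oracle}.

We also use several classical tools: exit-time and tilting estimates \cite{FW}, Gaussian isoperimetry \cite{Bo}, and F\"ollmer's representation of a change of measure by a drift \cite{Fo}.

\subsection{Overview}

Section~\ref{sec:outline} explains the main ideas. Section~\ref{sec:nonasymp} states the coupling of SGD with independent diffusions and deduces the recovery statements. Section~\ref{sec:comparison} contains comparison inequalities, and Section~\ref{sec:race} proves the coupling. Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app} estimates the explosion times.

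\section{Outline of proofs}\label{sec:outline}

We use throughout the notation
\[
h=pN^{2-p},\qquad \eta=\sqrt h,\qquad \theta_\ell=\eta\sigma_\ell,\qquad u_{ij}=\sqrt N\,m_{ij},
\]
and we say that step $\ell$ occurs at \emph{time} $\ell h$.

\subsection{Selection of the minimum}
While all correlations are small, one step of SGD is close to
\begin{equation}\label{eq:heur}
u_{ij}\mapsto\frac{u_{ij}+\theta w_j(\xi_{ij}+\eta\lambda_iu_{ij}^{p-1})}{(1+\theta^2w_j^2)^{1/2}},
\end{equation}
with independent standard Gaussians $\xi_{ij}$. The signal contributes a drift $\sigma w_j\lambda_iu^{p-1}$ per unit time, and the normalization contributes $-\frac12\sigma^2w_j^2u$. For small $\sigma$ the first term dominates, and pairs with large $\lambda_iw_j$ are favored. For large $\sigma$ the correlation must cross the barrier $u^{p-2}=\sigma w_j/(2\lambda_i)$, and pairs with large $\lambda_i/w_j$ are favored. This explains the reversal.

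Two points need care. Gronwall's inequality is useless over our time horizon. We instead trap each correlation between two diffusions with slightly shifted noise. These are ordered and have almost the same law, so they explode almost together. Next, the recovered spikes exert forces that are polynomially larger than the drift of the other correlations. We show that these forces act only through products of two eliminated correlations, which quickly become small enough.

\subsection{Sample complexity}
Iterating \eqref{eq:heur} expresses $u$ as a linear combination of the inputs $\xi+\eta\lambda u^{p-1}$, with coefficients of unit Euclidean norm. Suppose the noise is tilted at rate $z$, which has probability about $\exp(-\frac12\int z^2)$. Then Cauchy--Schwarz gives $u^2\lesssim q$, where
\[
\dot q=(z+\lambda q^{(p-1)/2})^2 .
\]
The threshold is the fastest blow-up of $q$ allowed by the budget $\int z^2=2\log(rk)$. The optimal schedule turns Cauchy--Schwarz into an equality. For a general algorithm, $q/2$ is a log-likelihood ratio and obeys the same bound.

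\section{Main results in nonasymptotic form}\label{sec:nonasymp}

Let $\sigma(t)=\sigma_\ell$ for $(\ell-1)h<t\le\ell h$. Let $U_{ij}$ be independent solutions of
\begin{equation}\label{eq:sde}
dU_{ij}=\Big(\sigma w_j\lambda_iU_{ij}^{p-1}-\tfrac12\sigma^2w_j^2U_{ij}\Big)dt+\sigma w_j\,dB_{ij},\qquad U_{ij}(0)\sim\mathcal N(0,1).
\end{equation}
We call the explosion time $\tau_{ij}$ the \emph{clock} of the pair $(i,j)$. After that time we set $U_{ij}=s_{ij}\cdot\infty$, where $s_{ij}$ is the sign of the explosion. For odd $p$ we have $s_{ij}=1$.

\begin{defn}[Greedy matching]
Scan the pairs with finite clocks in increasing order of $\tau_{ij}$, breaking ties lexicographically. Accept a pair if no accepted pair shares its row or its column. Let $\cM$ be the set of accepted pairs.
\end{defn}

\begin{thm}[Sequential elimination with noise]\label{thm:race}
There is $c=c(p,\zeta)>0$ such that the following holds for $N\ge N_0(p,\zeta,\Lambda)$. Suppose that $r\le N^{1-\zeta}$, $k\le N^c$, $M\le N^{p-2+c}$, and $\sigma_\ell\in[N^{-c},N^c]$ for all $\ell$. Then SGD can be coupled with \eqref{eq:sde} so that, with probability at least $1-N^{-c}$, for all $\ell\le M$ and all $i,j$,
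\[
\begin{aligned}
s_{ij}m_{ij}(X_\ell)&\ge1-N^{-1/3}&&\text{if }(i,j)\in\cM\text{ and }\ell h\ge\tau_{ij}+N^{-c},\\
|m_{ij}(X_\ell)|&\le N^{-1/3}&&\text{if }(i,j)\notin\cM\text{ or }\ell h\le\tau_{ij}-N^{-c}.
\end{aligned}
\]
\end{thm}

For fixed $r$, $\sigma$, SNRs and weights, the law of $\cM$ does not depend on $N$. It is the limiting law of the recovered permutation. As $\sigma\to0$, the product $\sigma\tau_{ij}$ tends to $((p-2)\lambda_iw_jU_{ij}(0)^{p-2})^{-1}$ whenever this is positive, and we return to the greedy rule of \cite{BGP}.

To apply the theorem we need estimates for a single clock. For $R>0$ put
\[
I_p=\int_0^\infty\frac{dq}{1+q^{p-1}}=\frac{\pi}{(p-1)\sin\frac\pi{p-1}},\qquad
Q=\frac{(p-1)R^2}{(p-2)I_p},\qquad
T_*(R)=\frac{R^2}{(p-2)\lambda^2Q^{p-1}} .
\]
Then $T_*(\sqrt{2\log n})=hM_*(n)$. The next proposition is proved in Appendix~\ref{app}.

\begin{prop}\label{prop:clock}
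Let $\tau$ be the clock of a pair with SNR $\lambda$ and weight $w$. The following hold uniformly in $\lambda,w\in[1/\Lambda,\Lambda]$, for fixed $\eps\in(0,1/3)$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\sigma$ is constant in time, $R\to\infty$ and $\sigma\ll R^{p-2}$, then
\[
\log\P\Big(\tau\le\frac{\alpha}{(p-2)\sigma\lambda wR^{p-2}}\Big)=-\big(\alpha^{-2/(p-2)}+o(1)\big)\frac{R^2}2 .
\]
\item[(b)] If $\sigma$ is constant in time, then $\tau<\infty$ almost surely. If $H=\frac{p-2}{2p}(\frac{\sigma w}{2\lambda})^{2/(p-2)}$ is large enough, then $\P(|\log\tau-H|>3\eps H)\le e^{-\eps H}$.
\item[(c)] If $1\ll R^2=O(\log N)$, there is a schedule with $\sigma_\ell\asymp R^{p-2}$ such that, for large $N$, $\P(\tau\le(1+\eps)T_*(R))\ge e^{-(1+\eps)R^2/2}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:select}(a) and (b)]
All clocks are finite, so $\cM$ is a permutation. By construction it has no \emph{blocking pair}: if $(i,j)$ and $(i',j')$ are in $\cM$, then $\tau_{ij'}\ge\min(\tau_{ij},\tau_{i'j'})$.

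We use Hoeffding's identity. For $s,t\in[0,\Lambda]$, let $n_{++}(s,t)$ count the pairs in $\cM$ with $\lambda_i>s$ and $w_j>t$. Define $n_{+-}$, $n_{-+}$ and $n_{--}$ by reversing the corresponding inequalities. Then $F_\cM:=\sum_{\cM}\lambda_iw_j=\iint n_{++}$. The sorted matching maximizes $n_{++}$ at every $(s,t)$, and the reversed matching minimizes it. Hence
\begin{equation}\label{eq:hoeff}
F_{\max}-F_\cM=\iint\min(n_{+-},n_{-+}),\qquad F_\cM-F_{\min}=\iint\min(n_{++},n_{--}).
\end{equation}
Fix $\eps>0$ and let $n_\eps(s,t)=\#\{i:s<\lambda_i\le s+\eps\}+\#\{j:t<w_j\le t+\eps\}$. Note that $\iint n_\eps\le2\Lambda\eps r$.

(a) Let $R^2=2\log r$ and $t_{ij}=((p-2)\sigma\lambda_iw_jR^{p-2})^{-1}$. Choose $\alpha>1$ with $\alpha^2<1+\eps/\Lambda$. By Proposition~\ref{prop:clock}(a), the expected number of pairs with $\tau_{ij}\le t_{ij}/\alpha$ is $o(r)$. Also $\P(\tau_{ij}\le\alpha t_{ij})\ge r^{-1+a}$ for some $a>0$. A union bound over at most $4^r$ choices shows that, with high probability, any $\eps r$ rows and $\eps r$ columns contain a pair with $\tau_{ij}\le\alpha t_{ij}$. In particular, all but $\eps r$ pairs of $\cM$ have clocks at most $\alpha\max t_{ij}\ll Mh$.

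Suppose that $\cM$ has $2\eps r$ pairs $(i,j)$ with $\lambda_i>s+\eps$ and $w_j\le t$, and $2\eps r$ pairs $(i',j')$ with $\lambda_{i'}\le s$ and $w_{j'}>t+\eps$. Discard the $o(r)$ pairs with $\tau\le t_{ij}/\alpha$. The remaining rows $i$ and columns $j'$ contain a pair with
\[
\tau_{ij'}\le\alpha t_{ij'}<\alpha^{-1}\min(t_{ij},t_{i'j'})<\min(\tau_{ij},\tau_{i'j'}),
\]
which is a blocking pair. So $\min(n_{+-},n_{-+})\le2\eps r+n_\eps$ everywhere, and $F_{\max}-F_\cM=O(\eps r)$. Theorem~\ref{thm:race} gives $F(X_M)=F_\cM+O(\eps r)$. Since $\eps$ is arbitrary, (a) follows.

(b) Let $H_{ij}$ be the value of $H$ for the pair $(i,j)$. Here $\log2r\ll H_{ij}\ll\log N$. By Proposition~\ref{prop:clock}(b), with high probability $\log\tau_{ij}=(1+o(1))H_{ij}$ for all pairs at once. All clocks are then $N^{o(1)}$, and Theorem~\ref{thm:race} gives full recovery at the stated steps.

If two pairs of $\cM$ satisfied $\lambda_i>\lambda_{i'}+\eps$ and $w_j>w_{j'}+\eps$, then $(i,j')$ would be a blocking pair. For fixed distinct SNRs this forces the reversal. In general it gives $\min(n_{++},n_{--})\le n_\eps$, and \eqref{eq:hoeff} completes the proof. For Remark~\ref{rmk:sort}, note also that if row $i$ is unmatched and $(i',j)\in\cM$, then $\tau_{ij}\ge\tau_{i'j}$, so $\lambda_i<\lambda_{i'}$.
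\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a) and (c)]
Let $n=rk$ for (a) and $n=k$ for (c). Apply Proposition~\ref{prop:clock}(c) with a small $\eps_1$ in place of $\eps$ and $R^2=2(1-2\eps_1)\log n$. With $t=(1+\eps/2)hM_*(n)$, each clock is at most $t$ with probability at least $n^{-1+\eps_1}$. Since $t\gg N^{-c}$, Theorem~\ref{thm:race} shows that every pair accepted by time $t$ is recovered within $(1+\eps)M_*(n)$ steps. The earliest clock is always accepted, which proves (a).

If row $i$ is unmatched at time $t$, then the matching at time $t$ equals the greedy matching with row $i$ deleted. The latter is independent of the clocks in row $i$. So the probability that row $i$ and at least $k^{1-\eps_1/2}$ columns are all unmatched is at most $\exp(-k^{\eps_1/2})$. With high probability, either all rows are matched or fewer than $k^{1-\eps_1/2}$ columns are unmatched. The second case requires $k<2r$ and leaves $o(r)$ rows unmatched. This proves (c).
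\end{proof}

\section{Comparison inequalities}\label{sec:comparison}

\textit{Notation.} Set
\[
L=N^{\zeta/(100p)},\quad K=L^{1/(100p)},\quad\omega=K^{-1/2},\quad \mu=\frac{2L}{\sqrt N},\quad\nu=\frac{2K}{\sqrt N},\quad\kappa=N^c .
\]
We write $x\prec y$ or $x=\Op(y)$ if $|x|\le\kappa^Cy$ for large $N$, with an exponent $C$ depending only on $p$. Thus constants, $\log N$ and $k$ are $\prec1$, but $r$ need not be. Finitely many exponents occur. We choose $c$ last, so that every $\kappa^C$ is $o(K^{1/(20p)})$. An event is \emph{negligible} if its probability is $O(N^{-A})$ for every $A$. We often use $\eta\le\sqrt{p/N}$ and $r\mu^2\le4L^2N^{-\zeta}$.

\subsection{Preliminary results}

Let $\ww=\operatorname{diag}(w_j)$ and $\mm=V^\top X$, and let $\mm_i$ be the $i$th row of $\mm$. Define
\[
\Gamma_{ij}=\sqrt p\,\lambda_iw_jm_{ij}^{p-1},\qquad D=\Gamma-\mm\sym(\mm^\top\Gamma),\qquad\rho=\|\Pi_X(V\Gamma)\|_{\rm F}.
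\]
Note that $\rho\le\|\Gamma\|_{\rm F}\prec1$. A prime denotes the value after one step.

\begin{lem}\label{lem:step}
There are i.i.d.\ standard Gaussians $\xi_{ij}(\ell)$, $\ell\ge0$, and variables $\chi_{ij}(\ell)$, $\ell\ge1$, such that each step of SGD reads
\begin{equation}\label{eq:exact}
\mm'=\big(\mm+\theta D+\theta N^{-1/2}(\xi+\chi)\ww\big)P .
\end{equation}
Given the past, $(\xi,\chi)$ is centered Gaussian and $\operatorname{Var}\chi_{ij}\le C\|\mm_i\|^2$. Outside a negligible event, $u_{ij}(0)=\xi_{ij}(0)+\Op(N^{-1/2})$, and for polynomially many steps $\xi_{ij},\chi_{ij}\prec1$ and
\begin{equation}\label{eq:P}
\|P-(I+\theta^2\ww^2)^{-1/2}\|\prec\frac{\theta^2(\rho+N^{-1/2})}{(1+\theta^2)^{3/2}}\qquad\text{whenever }\theta\le1\text{ or }\rho\le N^{-1/4}.
\end{equation}
\end{lem}

\begin{proof}
The field $\langle W,x^{\otimes p}\rangle$ has covariance $\langle x,y\rangle^p$. Since $p\ge3$, its gradients at the orthonormal points $x_j$ are independent, with covariances $p(I+(p-1)x_jx_j^\top)$. Up to multiples of $x_j$, they are therefore the columns of $\sqrt p\,Z$, where $Z$ is a standard Gaussian $N\times k$ matrix independent of the past. As $\Pi_X(x_je_j^\top)=0$,
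\[
\Delta=\theta\,\Pi_X(V\Gamma+N^{-1/2}Z\ww).
\]
This gives \eqref{eq:exact} with $\xi=V^\top Z$, $\chi=-\mm\sym(X^\top Z\ww)\ww^{-1}$ and $P=(I+\Delta^\top\Delta)^{-1/2}$. We also write $X_0=Z_0(Z_0^\top Z_0)^{-1/2}$ with $Z_0$ standard Gaussian, and set $\xi(0)=V^\top Z_0$.

Outside a negligible event, $\|Z^\top Z/N-I\|\prec N^{-1/2}$, $\|X^\top Z\|\prec1$ and $\xi_{ij}\prec1$ at every step. The first and the last bound also hold for $Z_0$, which gives the claim on $u_{ij}(0)$. It follows that $\|\Delta^\top\Delta-\theta^2\ww^2\|\prec\theta^2(\rho+N^{-1/2})$. Finally, $\|A^{-1/2}-B^{-1/2}\|\le\frac12a^{-3/2}\|A-B\|$ for symmetric $A,B\succeq aI$. We use this with $a=1$ if $\theta\le1$, and with $a=1+\theta^2/(2\Lambda^2)$ if $\rho\le N^{-1/4}$.
\end{proof}

For the rest of this section and in Section~\ref{sec:race} we assume the hypotheses of Theorem~\ref{thm:race}. We put $T=Mh+1$ and run SGD up to time $T+1\prec1$. Now $\eta\prec\theta\prec\eta$, and the $i$th row of $D$ has norm $\Op(\|\mm_i\|)$. With $\mathsf n_{ij}=\theta N^{-1/2}w_j(\xi_{ij}+\chi_{ij})$, Lemma~\ref{lem:step} gives
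\begin{equation}\label{eq:step}
m_{ij}'=m_{ij}+\theta D_{ij}+\mathsf n_{ij}-\tfrac12\theta^2w_j^2m_{ij}+e_{ij},\qquad e_{ij}\prec h(\rho+N^{-1/2})\|\mm_i\|+h/N .
\end{equation}
By the exponential martingale inequality, outside a negligible event we have, for all $i,j,\ell$,
\begin{equation}\label{eq:mart}
\begin{gathered}
\sum_{l\le\ell}\mathsf n_{ij}(l)\prec N^{-1/2},\qquad
\mathcal Z_{ij}(\ell):=\sum_{l\le\ell}(1-\eta)^{\ell-l}\mathsf n_{ij}(l)\prec\sqrt{\eta/N},\\
\sum_{l\le\ell}\theta_l\chi_{ij}(l)\mathbf 1\{\|\mm_i(l-1)\|\le N^{-1/3}\}\prec N^{-1/3}.
\end{gathered}
\end{equation}
We couple SGD with \eqref{eq:sde} by setting $U_{ij}(0)=\xi_{ij}(0)$ and $B_{ij}(\ell h)-B_{ij}((\ell-1)h)=\eta\xi_{ij}(\ell)$.

\subsection{Comparison inequalities for the diffusions}

Fix a pair and drop its indices. Write $\gamma(t)=\sigma(t)w$, $f(t,u)=\gamma\lambda u^{p-1}-\frac12\gamma^2u$ and $\mathcal N(t)=\int_0^t\gamma\,dB$. For $t_0<t$, let $J(s)=\exp(\frac12\int_{t_0}^s\gamma^2)$ and
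\[
b(t_0,t)=\Big((p-2)\int_{t_0}^t\lambda\gamma J^{2-p}\Big)^{-1/(p-2)},\qquad
\mathfrak n=\sup_{t_0\le s\le t}\Big|\int_{t_0}^sJ\gamma\,dB\Big| .
\]
We have $d(JU)=\lambda\gamma J^{2-p}(JU)^{p-1}ds+J\gamma\,dB$. Without noise, the solution started from $b(t_0,t)$ explodes exactly at time $t$. The Bihari--LaSalle comparison therefore gives, for any schedule,
\begin{equation}\label{eq:bihari}
|U(t_0)|<b(t_0,t)-\mathfrak n\ \Longrightarrow\ \tau>t,\qquad\quad U(t_0)\ge b(t_0,t)+\mathfrak n\ \Longrightarrow\ \tau\le t .
\end{equation}
For even $p$ the second implication also holds for $-U$.

For $|\epsilon|\le K^{-1/20}$, let $U^\epsilon$ be the solution obtained by replacing $(U(0),B(t))$ with $(U(0)+\epsilon,B(t)+\epsilon t)$. It is nondecreasing in $\epsilon$. On $[0,T+1]$, the Cameron--Martin density of this shift is $1+\Op(|\epsilon|)$ outside an event that is negligible under both laws. So for every set $A$ of paths,
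\begin{equation}\label{eq:CM}
\P(U^\epsilon\in A)-\P(U\in A)\prec|\epsilon|\,\P(U\in A)+N^{-20}.
\end{equation}
Outside a negligible event, $U(0)\prec1$, $\mathcal N\prec1$, and $\mathcal N$ oscillates by $\Op(\eta)$ on intervals of length $h$. We work on this event. If $p$ is odd, then $f\ge0$ for $u\le0$, so
\begin{equation}\label{eq:odd}
U^\epsilon\ge-\kappa^C\qquad(p\text{ odd}).
\end{equation}

The errors in the next two lemmas are relative. This is what allows $r$ to be almost linear in $N$.

\begin{lem}\label{lem:regular}
For all $t\le T$, we have $\P(\tau\le t+20\omega)\le(1+\Op(\omega^{1/5}))\P(\tau\le t)+N^{-10}$.
\end{lem}

\begin{proof}
Put $t_1=\omega^{2/5}$. On a given interval of length at most $2t_1$, we have $\mathfrak n\le\bar{\mathfrak n}:=\kappa^C\sqrt{t_1}$ outside a negligible event. On such an interval $b\ge\kappa^{-C}t_1^{-1/(p-2)}$, which exceeds all our powers of $\kappa$. If $t\le t_1$, then \eqref{eq:bihari} with $t_0=0$ shows that $\{\tau\le t+20\omega\}$ is negligible.

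Otherwise let $t_0=t-t_1$, $b_+=b(t_0,t)+\bar{\mathfrak n}$ and $b_-=b(t_0,t+20\omega)-\bar{\mathfrak n}$. Then $b_+-b_-\prec\omega t_1^{-2}+\sqrt{t_1}\prec\omega^{1/5}$. By \eqref{eq:bihari} and \eqref{eq:odd}, up to negligible events,
\[
\{\tau\le t+20\omega\}\subset\{|U(t_0)|\ge b_-\},\qquad\{|U(t_0)|\ge b_+\}\subset\{\tau\le t\}.
\]
We have $\partial_uf\ge-\kappa^C$ on $[U,\infty)$, using \eqref{eq:odd} if $p$ is odd. For $\epsilon>0$, the difference $d=U^\epsilon-U$ thus satisfies $d(0)=\epsilon$ and $\dot d\ge-\kappa^Cd+\epsilon\gamma$ until one of the two processes explodes. Hence $\epsilon\prec d$. So there is $\epsilon\prec\omega^{1/5}$ for which $U(t_0)\ge b_-$ implies $U^\epsilon(t_0)\ge b_+$. By \eqref{eq:CM},
\[
\P(U(t_0)\ge b_-)\le(1+\Op(\omega^{1/5}))\P(U(t_0)\ge b_+)+N^{-15}.
\]
Negative values are handled by symmetry if $p$ is even, and they are excluded by \eqref{eq:odd} if $p$ is odd.
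\end{proof}

Call a sequence $u_0,\dots,u_{\ell_1}$ \emph{admissible} if, for all $\ell\le\ell_1$,
\begin{equation}\label{eq:adm}
|u_\ell|\le2L,\qquad\Big|u_\ell-U(0)-\sum_{l=1}^\ell hf(lh,u_{l-1})-\mathcal N(\ell h)\Big|\le L^{-1/3}.
\end{equation}

\begin{lem}\label{lem:track}
Let $T'\le T$. Outside an event of probability $\Op(K^{-1})\P(\tau\le T'+10\omega)+N^{-10}$, every admissible sequence with $\ell_1h\le T'+5\omega$ has the following properties.
\begin{enumerate}
\item[(i)] $\ell_1h<\tau+\omega$.
\item[(ii)] If $|u_\ell|\ge K$, then $\ell h>\tau-\omega$, and $u_\ell$ has the sign of the explosion of $U$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\epsilon=L^{-1/4}$. The events $\{U^{-\epsilon}(t)=+\infty\}$, $\{U(t)=+\infty\}$ and $\{U^{\epsilon}(t)=+\infty\}$ are nested, and so are those for $-\infty$. By \eqref{eq:CM}, outside an event of the stated probability, each triple of events coincides at every multiple $t\le T'+10\omega$ of $\omega/4$.

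Suppose that $U^\epsilon$ reaches $K-1$. Subtract from it the subsequent noise and shift, which are $\Op(1)$. The resulting function $\tilde U$ has derivative $f(t,U^\epsilon)\ge\kappa^{-C}\tilde U^2$ as long as $\tilde U\ge K/2$. So $U^\epsilon$ explodes to $+\infty$ within time $\Op(1/K)<\omega/4$. For the same reason, an admissible sequence that reaches $K$ stays positive and must end within time $\omega/4$. The level $-K$ is treated symmetrically for even $p$.

Let $\ell_*$ be the first index with $|u_\ell|\ge K$, or $\ell_1$ if there is none. Define
\[
\tilde u(t)=U(0)+\int_0^tf(s,u_{\lfloor s/h\rfloor})\,ds+\mathcal N(t).
\]
For $t\le\ell_*h$ we have $|\tilde u(t)-u_{\lfloor t/h\rfloor}|\le2L^{-1/3}$. So $\tilde u$ solves \eqref{eq:sde} with an extra drift of size $\Op(K^{p-2}L^{-1/3})<\epsilon\gamma$. Therefore $U^{-\epsilon}\le\tilde u\le U^\epsilon$ on $[0,\ell_*h]$.

If $\ell_*h\ge\tau+\omega/4$, then both bounds are infinite with the same sign at time $\ell_*h$, which is impossible. This gives (i). If $u_{\ell_*}\ge K$, then $U^\epsilon(\ell_*h)\ge K-1$, and hence $U(\ell_*h+\omega/2)=+\infty$. The case $u_{\ell_*}\le-K$ is symmetric for even $p$, and it is excluded by \eqref{eq:odd} for odd $p$. This gives (ii).
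\end{proof}

\subsection{Comparison inequalities for correlations}

Fix $n\ge0$. We call the entries $(s,s)$ with $s\le n$ \emph{settled}. We call the entries with $i\ne j$ and $\min(i,j)\le n$ \emph{eliminated}, and those with $i,j>n$ \emph{free}. Let $S$ be the largest absolute value of an eliminated entry. Suppose that the settled entries are at least $3/4$ and that $S\le\mu$. We then say that $\mm$ is
\begin{itemize}
\item \emph{quiet} if all free entries are at most $\mu$ in absolute value;
\item \emph{active} if $y:=m_{n+1,n+1}\ge\mu/4$ and all other free entries are at most $\nu$ in absolute value.
\end{itemize}
The \emph{large} entries are the settled ones and, in the active case, $(n+1,n+1)$. Put $y_s=m_{ss}$ and $g_s=\Gamma_{ss}$ if $(s,s)$ is large, and $y_s=g_s=0$ otherwise. Let $\alpha_{ij}=y_jg_j+\frac12y_ig_i\ge0$.

\begin{lem}\label{lem:drift}
If $\mm$ is quiet or active, the following hold.
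\begin{enumerate}
\item[(a)] For settled entries, $D_{ss}=g_s(1-y_s^2)+\Op(N^{-1/2})$.
\item[(b)] For eliminated entries, $D_{ij}=-\alpha_{ij}m_{ij}-\frac12y_ig_jm_{ji}+\Op((\mu+r\mu^2)S)$. The second term is absent unless $(i,i)$ and $(j,j)$ are both large.
\item[(c)] For free entries in the quiet case, $D_{ij}=\Gamma_{ij}+\Op(r\mu^{p+1}+S^2)$.
\item[(d)] In the active case let $E=\nu^2y^{p-1}+r\nu^py+S^2$. Then $D_{n+1,n+1}=g_{n+1}(1-y^2)+\Op(E)$. For the other free entries, $D_{ij}=-\alpha_{ij}m_{ij}+\Op(\nu^{p-1}+E)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
D_{ij}=\Gamma_{ij}-\frac12\sum_{a\le r}\sum_{b\le k}m_{ib}(m_{ab}\Gamma_{aj}+\Gamma_{ab}m_{aj}).
\]
The $(a,b)$ term is at most $C|m_{ib}m_{ab}m_{aj}|\max(|m_{ab}|,|m_{aj}|)^{p-2}$. We refer to $m_{ib}$, $m_{ab}$ and $m_{aj}$ as its factors. At most $k$ rows $a$ contain a large entry. We call the other rows ordinary. In an ordinary row, $|m_{ab}|$ and $|m_{aj}|$ are at most $\mu$.

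(a) The term $a=b=s$ contributes $-y_s^2g_s$. Every other term has two factors that are not large. Their sum is $\Op(\mu^2+r\mu^p)$.

(b) Every term has an eliminated factor. Ordinary rows therefore contribute $\Op(r\mu^{p-1}S)$. The remaining terms with at most one large factor contribute $\Op(\mu S)$. The terms with two large factors can only be $(a,b)=(j,j)$, $(i,i)$ and $(j,i)$. Since $\Gamma_{ij}$ and $\Gamma_{ji}$ are $O(\mu S)$, these give the stated linear part.

(c) Every term with $\min(a,b)\le n$ has two eliminated factors. These terms contribute $\Op((1+r\mu^{p-1})S^2)$. The others contribute $\Op(r\mu^{p+1})$.

(d) The terms with $\min(a,b)\le n$ are bounded as in (c). Among the others, ordinary rows contribute $\Op(r\nu^py)$. The terms with $a=n+1<b$ contribute $\Op(\nu^2y^{p-1})$. It remains to consider $a=b=n+1$. This term contributes $-y^2g_{n+1}$ if $i=j=n+1$. It contributes $-\alpha_{ij}m_{ij}+O(\nu^{p-1})$ if exactly one of $i,j$ equals $n+1$, and $O(\nu^2y^{p-1})$ otherwise.
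\end{proof}

\begin{lem}\label{lem:relax}
There is $c_0=c_0(p,\Lambda)>0$ such that the following holds on the event \eqref{eq:step}--\eqref{eq:mart}. Suppose that $\mm(\ell)$ is quiet or active for $\ell_0\le\ell<\ell_1$. Suppose also that over these steps $\rho\le\bar\rho$ and $\sum\theta g_{n+1}\le C_0$, where $C_0$ is a constant. Put $\phi=\exp(-c_0\sum\theta)$. Then
\[
\begin{aligned}
1-y_s(\ell_1)&\le\phi\,(1-y_s(\ell_0))+\Op(N^{-1/2})\qquad(s\le n),\\
S(\ell_1)&\le e^{C_0}\phi\,S(\ell_0)+\Op(\sqrt{\eta/N}+\eta\bar\rho).
\end{aligned}
\]
\end{lem}

\begin{proof}
Let $z=1-y_s+\sum\mathsf n_{ss}$, with the sum started after $\ell_0$. Note that $h\prec\theta N^{-1/2}$. By \eqref{eq:step}, \eqref{eq:mart} and Lemma~\ref{lem:drift}(a), $z'\le(1-c_0\theta)z+\Op(\theta N^{-1/2})$. Iterating gives the first bound.

Let $\tilde S$ be the maximum of $|m_{ij}-\mathcal Z_{ij}|$ over the eliminated entries. We have $\mathcal Z'-\mathcal Z=\mathsf n-\eta\mathcal Z$. For an eliminated entry one of $y_i,y_j$ is at least $3/4$, so
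\[
\alpha_{ij}-\tfrac12y_ig_j\ge g_j(y_j-\tfrac12)+\tfrac12y_ig_i\ge2c_0-g_{n+1}.
\]
By \eqref{eq:step}, \eqref{eq:mart} and Lemma~\ref{lem:drift}(b),
\[
\tilde S'\le(1-c_0\theta+\theta g_{n+1})\tilde S+\theta\,\Op(\sqrt{\eta/N}+\eta\bar\rho).
\]
Iterating gives the second bound.
\end{proof}

\section{Proof of sequential elimination}\label{sec:race}

We prove Theorem~\ref{thm:race}. After Step 1 the argument is deterministic.

\medskip\noindent\textbf{Step 1: separation of the clocks.}
Let $G_j(t)=\sum_i\P(\tau_{ij}\le t)$ and $T_j=T\wedge\inf\{t:G_j(t)\ge4\kappa\}$. Suppose $T_j<T$. By Chernoff's bound, outside a negligible event, at least $k$ clocks of column $j$ are at most $T_j$. The other columns take at most $k-1$ rows, so column $j$ is matched by time $T_j$.

Call $(i,j)$ \emph{relevant} if $\tau_{ij}\le T_j+10\omega$. By Lemma~\ref{lem:regular},
\[
G_j(T_j+10\omega)\le2G_j(T_j-10\omega)+1\le9\kappa .
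\]
So the expected number of relevant pairs is $\Op(1)$. By the same lemma, the expected number of relevant clocks in any open interval of length $20\omega$ is $\Op(\omega^{1/5})$. The clocks are independent. Hence, with probability $1-\Op(\omega^{1/5})$, any two relevant clocks differ by at least $10\omega$.

We also apply Lemma~\ref{lem:track} to every pair $(i,j)$ with $T'=T_j$. The total failure probability is $\Op(1/K)$. From now on we assume all these events, together with Lemma~\ref{lem:step} and \eqref{eq:mart}. They hold with probability at least $1-N^{-c}$.

Relabel rows and columns so that the pairs of $\cM$ are $(1,1),(2,2),\dots$, with clocks $t_1\le t_2\le\cdots$. Set $t_n=\infty$ if $n>|\cM|$. For even $p$, change the signs of the spikes so that these pairs explode to $+\infty$. After $n$ acceptances, $t_{n+1}$ is the smallest clock of a free pair. If $t_{n+1}\le T$, then $t_{n+1}\le T_j$ for all $j>n$. Whether or not $(i,j)$ is relevant, it follows that
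\begin{equation}\label{eq:sep}
\tau_{ij}\ge t_{n+1}+10\omega\qquad\text{for all free }(i,j)\ne(n+1,n+1).
\end{equation}

\medskip\noindent\textbf{Step 2: the induction hypothesis.}
By \eqref{eq:step}, the error in \eqref{eq:adm} for the sequence $u_{ij}(\ell)$ has three parts. They are the initial error, the sum $w_j\sum\theta\chi_{ij}$, and a term bounded by the \emph{defect}
\[
\sqrt N\sum\big(\theta|D_{ij}-\Gamma_{ij}|+|e_{ij}|\big).
\]
The first two parts are $\Op(N^{-1/3})$ as long as all entries of row $i$ are at most $\mu$. The sequence is then admissible as long as the defect is at most $(k+1)L^{-1/2}$.

We construct steps $\ell_0=0<\ell_1<\cdots$ with the following properties at step $\ell_n$.
\begin{itemize}
\item The $n$ settled entries are at least $0.9$. All other entries are at most $\nu$ in absolute value.
\item The entries of the rows $i>n$ have never exceeded $\mu$. Each free entry has defect at most $nL^{-1/2}$.
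\item If $n\ge1$, then $t_n\le T$ and $\ell_nh\le t_n+2\omega$.
\end{itemize}
These properties hold for $n=0$. Assume that they hold for $n$.

\medskip\noindent\textbf{Step 3: the quiet phase.}
Let $\ell'$ be the first step after $\ell_n$ at which a free entry has $|u_{ij}|\ge L$. By Lemma~\ref{lem:relax} and induction on the step, $\mm$ is quiet before $\ell'$. One step changes a free $u_{ij}$ by $o(1)$, so $\mm(\ell')$ is quiet as well.

Let $\ell_{\rm R}=\lceil\kappa^2/\eta\rceil$. Over $\ell_{\rm R}$ steps we have $\phi\le e^{-c_0\kappa}$. So from step $\ell_n+\ell_{\rm R}$ on, $1-y_s\prec N^{-1/2}$ for $s\le n$. Since $\Pi_X(x_se_s^\top)=0$, we have $\|\Pi_X(v_se_s^\top)\|_{\rm F}\le(1-y_s^2)^{1/2}$. Thus
\[
\rho\prec N^{-1/4}+\sqrt r\mu^2\prec N^{-1/4}.
\]
A second use of Lemma~\ref{lem:relax} gives $S^2\prec\eta/N$ from step $\ell_n+2\ell_{\rm R}$ on.

We now bound the growth of the defect of a free entry, using Lemma~\ref{lem:drift}(c). The term $r\mu^{p+1}$ contributes $\Op(L^{p+1}N^{-\zeta})$ in total. The terms $S^2$ and $e_{ij}$ contribute $\Op(L^2N^{-1/2})$ during the first $2\ell_{\rm R}$ steps, and $\Op(LN^{-1/4})$ afterwards. The sum is at most $\frac12L^{-1/2}$. So all free entries are admissible up to and including $\ell'$.

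If $t_{n+1}>T$, then $T_j=T$ for all $j>n$. By Lemma~\ref{lem:track}(ii), the quiet phase lasts beyond time $T-\omega>Mh$, and the construction stops.

Suppose that $t_{n+1}\le T$. Lemma~\ref{lem:track}(i), applied to $(n+1,n+1)$, gives $\ell'h<t_{n+1}+\omega$. By \eqref{eq:sep} and Lemma~\ref{lem:track}(ii), every other free entry has $|u_{ij}(\ell')|<K$. So the entry that reached $L$ is $(n+1,n+1)$. By (ii) again, it is positive and $\ell'h>t_{n+1}-\omega$. In particular $\mm(\ell')$ is active. If $n\ge1$, then \eqref{eq:sep} at the previous stage gives $(\ell'-\ell_n)h\ge7\omega$, so $\ell'>\ell_n+2\ell_{\rm R}$.

\medskip\noindent\textbf{Step 4: the active phase.}
Let $\ell_{n+1}$ be the first step after $\ell'$ with $y\ge0.9$. We show by induction on the step that, up to $\ell_{n+1}$, the matrix $\mm$ is active and
\begin{equation}\label{eq:boot}
S^2\prec\eta N^{-1/2},\qquad1-y_s\prec N^{-1/2}\quad(s\le n).
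\end{equation}
All sums below run from $\ell'$ to the current step.

By \eqref{eq:boot}, $S^2\prec L^{1-p}y^{p-1}$. Also $r\nu^py\le r\nu^2y^{p-1}$. For the entry $(n+1,n+1)$, the last two terms of \eqref{eq:step} are $\Op(hy)$, and $hy\prec L^{2-p}\theta y^{p-1}$. Let $\tilde y=y-\sum\mathsf n_{n+1,n+1}$. Lemma~\ref{lem:drift}(d) then gives $\tilde y'-\tilde y\ge c_1\theta y^{p-1}$ with $c_1=c_1(p,\Lambda)>0$. So $\tilde y$ increases from a value at least $\mu/2$. Since $y-\tilde y\prec N^{-1/2}$, we keep $y\ge\mu/4$ and $y\asymp\tilde y$. Summing over dyadic ranges of $\tilde y$ yields
\begin{equation}\label{eq:occ}
\sum\theta\le C\mu^{2-p},\qquad\sum\theta y\prec\mu^{3-p},\qquad\sum\theta y^{p-1}\le C,\qquad\sum h\prec1/L .
\end{equation}
The third bound allows us to apply Lemma~\ref{lem:relax} from step $\ell_n$, with $\bar\rho\prec1$ and, if $n\ge1$, with $\phi\le e^{-c_0\kappa}$. This gives \eqref{eq:boot}, with exponents that depend neither on the step nor on $n$.

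Consider another free entry $(i,j)$. By \eqref{eq:boot} and \eqref{eq:occ},
\begin{equation}\label{eq:rest}
\sqrt N\sum\theta(\nu^{p-1}+E)\prec\frac{K^{p-1}}L,\qquad
\sqrt N\sum|e_{ij}|\prec\begin{cases}K/L,&i\ne n+1,\\1,&i=n+1.\end{cases}
\end{equation}
Apart from these errors and the noise, a step multiplies $m_{ij}$ by $1-\theta\alpha_{ij}-\frac12\theta^2w_j^2\in[0,1]$. By summation by parts and \eqref{eq:mart}, the total effect of the noise is $\Op(N^{-1/2})$. Hence $|u_{ij}|\le K+\Op(1)\le2K$. So $\mm$ remains active, and the induction on the step is complete.

If $i,j>n+1$, then $\alpha_{ij}=0$ and $\Gamma_{ij}=O(\nu^{p-1})$. By \eqref{eq:rest}, the defect grows by at most $\frac12L^{-1/2}$ in this phase. By \eqref{eq:occ}, $\ell_{n+1}h\le t_{n+1}+2\omega$. By \eqref{eq:boot}, $S\le\nu$ and the settled entries exceed $0.9$. The properties of Step 2 therefore hold for $n+1$.

\medskip\noindent\textbf{Step 5: conclusion.}
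Up to step $M$, every entry outside $\cM$ is at most $\mu\le N^{-1/3}$ in absolute value. The same holds for $(s,s)$ up to time $t_s-\omega$. By Lemma~\ref{lem:relax} and \eqref{eq:boot}, $1-m_{ss}\prec N^{-1/2}$ from step $\ell_s+\ell_{\rm R}$ on, and this step occurs before time $t_s+3\omega$. Since $3\omega\le N^{-c}$, the theorem follows. \qed

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{A differential inequality}

\begin{lem}\label{lem:ode}
For every $\eps\in(0,1)$ there are $\eps'>0$ and $C$, depending only on $\eps$ and $p$, with the following property. Let $T\le(1-\eps)T_*(R)$. Let $q\ge0$ be absolutely continuous on $[0,T]$, and suppose that
\[
0\le\dot q\le\big(z+(1+\eps')\lambda q^{(p-1)/2}\big)^2,\qquad q(0)+\int_0^Tz^2\le(1+\eps')R^2 .
\]
Then $q(T)\le CR^2$.
\end{lem}

\begin{proof}
By Cauchy--Schwarz, $\dot q\le(z^2+(1+\eps')^2\lambda^2Q^{p-1})(1+(q/Q)^{p-1})$. Recall that $\lambda^2Q^{p-1}T_*=R^2/(p-2)$ and $I_pQ=\frac{p-1}{p-2}R^2$. For small $\eps'$ we get
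\[
\int_0^{q(T)}\frac{dx}{1+(x/Q)^{p-1}}\le(1+\eps')R^2+(1+\eps')^2\frac{(1-\eps)R^2}{p-2}\le\Big(1-\frac\eps p\Big)I_pQ .
\]
The integral over $[0,\infty)$ equals $I_pQ$, so $q(T)/Q$ is bounded.
\end{proof}

\subsection{SGD with arbitrary step sizes}

\begin{lem}\label{lem:borell}
Let $\xi(0),\dots,\xi(M)$ be i.i.d.\ standard Gaussians, and let $a_{\ell l}$ be deterministic with $\sum_{l\le\ell}a_{\ell l}^2\le1$. Let $1\ll R^2=O(\log N)$ and $Mh\le(1-\eps)T_*(R)$. Then, with probability at least $1-e^{-R^2/2}$, every sequence $u_0,\dots,u_{\ell_1}$ with $\ell_1\le M$ and
\begin{equation}\label{eq:rep}
\Big|u_\ell-\sum_{l=0}^\ell a_{\ell l}\big(\xi(l)+\eta\lambda u_{l-1}^{p-1}\big)\Big|\le1\qquad(\ell\le\ell_1,\ u_{-1}=0)
\end{equation}
is bounded by $C\sqrt{\log N}$.
\end{lem}

\begin{proof}
Let $O_\ell(\xi)=\sum_{l\le\ell}a_{\ell l}\xi(l)$. Let $A$ be the set of $\xi$ for which $h\sum_{\ell<M}(1+|O_\ell|)^{2p-2}\le1$ and $\max_\ell|O_\ell|\le C_1\sqrt{\log N}$. Since $Mh\to0$, we have $\P(A)\ge1/2$ for a suitable $C_1$. By Gaussian isoperimetry \cite{Bo}, a standard Gaussian vector is within distance $R$ of such a set with probability at least $1-e^{-R^2/2}$. On this event write $\xi=\xi^0+\xi^1$ with $\xi^0\in A$ and $\|\xi^1\|\le R$.

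Put $q_\ell=\sum_{l\le\ell}(\xi^1(l)+\eta\lambda u_{l-1}^{p-1})^2$. By Cauchy--Schwarz, $|u_\ell|\le1+|O_\ell(\xi^0)|+\sqrt{q_\ell}$. Therefore
\[
\frac{q_\ell-q_{\ell-1}}h\le\big(z_\ell+(1+\eps')\lambda q_{\ell-1}^{(p-1)/2}\big)^2,\qquad
z_\ell=\frac{|\xi^1(\ell)|}\eta+C_{\eps'}\big(1+|O_{\ell-1}(\xi^0)|\big)^{p-1},
\]
and $q_0+h\sum z_\ell^2\le(R+C_{\eps'})^2$. Lemma~\ref{lem:ode} applies to the linear interpolation of $q$ and gives $q_\ell\le CR^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sharp}(b) and~\ref{thm:select}(c)]
Let $\ell_*$ be the first step at which some $|u_{ij}|$ exceeds $\kappa$. Before $\ell_*$ we have $\rho\prec N^{-1/2}$ and $\|\mm^\top\Gamma\|\prec\eta r/N$. Fix $(i,j)$ and put $\mathsf c_\ell=(1+\theta_\ell^2w_j^2)^{-1/2}$ and $\mathsf s_\ell=\theta_\ell w_j\mathsf c_\ell$. For any step size, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:rot}
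u_{ij}'=\mathsf c\,u_{ij}+\mathsf s\,(\xi_{ij}+\eta\lambda_iu_{ij}^{p-1})+\mathsf s\chi_{ij}+\Op(\mathsf s\eta N^{-\zeta}+\mathsf s^2N^{-1/2}).
\end{equation}
Let $\mathsf s_0=1$ and $a_{\ell l}=\mathsf s_l\mathsf c_{l+1}\cdots\mathsf c_\ell$. Since $\mathsf s^2=1-\mathsf c^2\le2(1-\mathsf c)$, telescoping gives $\sum_{l\ge0}a_{\ell l}^2=1$ and $\sum_{l\ge1}a_{\ell l}\mathsf s_l\le2$. Moreover,
\[
\eta\sum_{l\ge1}a_{\ell l}\le\sqrt{\ell h}\quad\text{always},\qquad
\eta\sum_{l\ge1}a_{\ell l}\le\frac{2\eta}{\mathsf s}\le C\Big(\eta+\frac1\sigma\Big)\quad\text{for constant }\sigma .
\]
In both theorems one of these bounds is $O(1)$. The coefficients are deterministic, and $\chi_{ij}(l)$ has conditional variance $\Op(1/N)$ for $l\le\ell_*$. So $\sum_{1\le l\le\ell\wedge\ell_*}a_{\ell l}\chi_{ij}(l)\prec N^{-1/2}$ outside a negligible event. Iterating \eqref{eq:rot}, we find that \eqref{eq:rep} holds for every pair, up to step $\ell_*$ or the end of the run.

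For Theorem~\ref{thm:sharp}(b), take $R^2=2(1+\eps_1)\log(rk)$ with $\eps_1>0$ so small that $Mh\le(1-\eps/2)T_*(R)$. By Lemma~\ref{lem:borell} and a union bound, with high probability all $|u_{ij}|$ are at most $C\sqrt{\log N}<\kappa$ up to step $\ell_*\wedge M$. Hence $\ell_*>M$.

For Theorem~\ref{thm:select}(c), with high probability $1+|\sum_la_{\ell l}\xi_{ij}(l)|\le C_A\sqrt{\log N}$ for all pairs and all $\ell\le N^A$. By \eqref{eq:rep},
\[
|u_{ij}(\ell)|\le C_A\sqrt{\log N}+C(\eta+1/\sigma)\max_{l<\ell}|u_{ij}(l)|^{p-1}.
\]
Since $\eta+1/\sigma\ll(\log N)^{-(p-2)/2}$, induction gives $|u_{ij}(\ell)|\le2C_A\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(d)]
Outside a negligible event, a diffusion $U_{ij}$ with $|U_{ij}|\le\kappa$ moves by $\Op(\eta)$ during the next time interval of length $h$. Its values at the times $\ell h$ then satisfy $U'=\mathsf cU+\mathsf s(\xi+\eta\lambda U^{p-1})+\Op(h\eta)$. So they satisfy \eqref{eq:rep} up to the first step at which they exceed $\kappa$. For small $\eps_1>0$, Lemma~\ref{lem:borell} gives
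\[
\P\big(\tau_{ij}\le(1-\eps/2)hM_*(k)\big)\le k^{-1-\eps_1}+N^{-10}.
\]
The expected number of such clocks is $o(r)$, and Theorem~\ref{thm:race} completes the proof.
\end{proof}

\subsection{Arbitrary first-order algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Choose $R^2=2(1+\eps_1)\log r$ with $\eps_1>0$ so small that $T:=Mh\le(1-\eps/2)T_*(R)$. Fix $i$ and put $v=v_i$ and $\hat u=\sqrt N\langle v,\hat v\rangle$. By a union bound, it suffices to show that $A=\{\hat u^2>C_1R^2\}$ has probability less than $e^{-R^2/2}$ for a suitable constant $C_1$.

The gradient at a unit vector $x$ has the law of
\[
\sqrt p\,\Big(\eta\lambda\sum_{a\le r}\big(\sqrt N\langle v_a,x\rangle\big)^{p-1}v_a+g\Big)+\sqrt{p(p-1)}\,g_0\,x,
\]
where $g\in\R^N$ and $g_0\in\R$ are independent standard Gaussians. Condition on the other spikes, on the variables $g_0$ and on the internal randomness of the algorithm. Then $v$ is uniform on the unit sphere of a subspace of dimension $N-r+1$. The observations are functions of the increments of the process
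\[
dG_t=\lambda u_t^{p-1}v\,dt+dB_t\qquad\text{in }\R^N.
\]
Here $B$ is a Brownian motion, and $u_t=\sqrt N\langle v,x\rangle$ for the query $x$ of step $\lceil t/h\rceil$. Let $\mathcal F_t=\sigma(v,G_s:s\le t)$. Let $\P_0$ be the law under which $G$ is a Brownian motion independent of $v$. Fix a small $\epsilon>0$. Under $\P_0$ the queries are independent of $v$, and spherical moments are bounded by Gaussian moments. Since $r\ll N$,
\begin{equation}\label{eq:null}
\E_0\,e^{(1-\epsilon)u_t^2/2}\le C_\epsilon,\qquad\E_0\,e^{(1-\epsilon)\hat u^2/2}\le C_\epsilon .
\end{equation}

Suppose that $\P(A)\ge e^{-R^2/2}$. Define $\Q$ by $d\Q/d\P=\frac12+\mathbf 1_A/(2\P(A))$. Then $\Q(A)\ge1/2$, and the density $\varrho_t$ of $\Q$ with respect to $\P$ on $\mathcal F_t$ lies in $[\frac12,e^{R^2/2}]$. By martingale representation and Girsanov's theorem, there is an adapted $\beta$ such that $\tilde B=B-\int\beta\,dt$ is a $\Q$-Brownian motion. Put $a=\lambda u^{p-1}v+\beta$, and let $\mathcal I_t$ be the logarithm of the density of $\Q$ with respect to $\P_0$ on $\mathcal F_t$. Then
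\[
\log\varrho_t=\log\varrho_0+\int_0^t\langle\beta,d\tilde B\rangle+\frac12\int_0^t\|\beta\|^2,\qquad
\mathcal I_t=\log\varrho_0+\int_0^t\langle a,d\tilde B\rangle+\frac12\int_0^t\|a\|^2 .
\]
A continuous local martingale $\mathcal N$ started at zero satisfies $|\mathcal N_t|\le\frac\epsilon2\langle\mathcal N\rangle_t+R$ for all $t$, with probability at least $1-2e^{-\epsilon R}$. Set
\[
q_t=2\log(2\varrho_0)+2R+\int_0^t\|a\|^2\ge0 .
\]
Since $\log\varrho_T\le R^2/2$, with $\Q$-probability $1-o(1)$ we have
\[
\mathcal I_t\le\frac{1+\epsilon}2\,q_t\quad\text{for all }t\le T,\qquad q_0+\int_0^T\|\beta\|^2\le\frac{R^2+4R+2}{1-\epsilon}.
\]

Let $o_t=(\frac{1-\epsilon}2u_t^2-\mathcal I_t)_+$ and $\hat o=(\frac{1-\epsilon}2\hat u^2-\mathcal I_T)_+$. By \eqref{eq:null} and a change of measure, $\E_\Q e^{o_t}$ and $\E_\Q e^{\hat o}$ are at most $1+C_\epsilon$. Since $T\to0$, with $\Q$-probability $1-o(1)$ we also have $\int_0^To_t^{p-1}dt\le1$ and $\hat o\le R$.

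On these events $(1-\epsilon)u_t^2\le(1+\epsilon)q_t+2o_t$. Hence
\[
\dot q=\|a\|^2\le\big(z+(1+O(\epsilon))\lambda q^{(p-1)/2}\big)^2,\qquad z=\|\beta\|+C_\epsilon'\,o^{(p-1)/2},
\]
and $q_0+\int_0^Tz^2\le(1+O(\epsilon))R^2$. For small $\epsilon$, Lemma~\ref{lem:ode} gives $q_T\le CR^2$. Since $(1-\epsilon)\hat u^2\le(1+\epsilon)q_T+2\hat o$, we get $\hat u^2\le C_2R^2$ with $\Q$-probability $1-o(1)$. Neither $C_2$ nor the $o(1)$ depends on $C_1$ or on the conditioning. For $C_1>C_2$ this contradicts $\Q(A)\ge1/2$.
\end{proof}

\appendix
\section{Estimates for the explosion times}\label{app}

We prove Proposition~\ref{prop:clock}. Recall that $\gamma=\sigma w$.

\begin{proof}[Proof of (a)]
Let $t$ be the time in the statement. Then $\gamma^2t=O(\sigma R^{2-p})=o(1)$. In \eqref{eq:bihari} with $t_0=0$, we thus have $b(0,t)=(\alpha^{-1/(p-2)}+o(1))R$. For every fixed $\epsilon>0$, also $R^{-2}\log\P(\mathfrak n>\epsilon R)\to-\infty$. The claim follows from the Gaussian tail of $U(0)$.
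\end{proof}

\begin{proof}[Proof of (b)]
Let $u_*=(\gamma/(2\lambda))^{1/(p-2)}$ and $\Phi(u)=u^2/2-u^p/(pu_*^{p-2})$, so that $H=\Phi(u_*)$. In the time $\gamma^2t/2$, the diffusion has generator $\mathcal A=\partial^2-\Phi'\partial$. Let $\tau'=\gamma^2\tau/2$. Since $\log\gamma=o(H)$, it suffices to estimate $\tau'$.

For odd $p$ let $\psi(x)=\int_x^\infty\int_{-\infty}^ye^{\Phi(y)-\Phi(z)}\,dz\,dy$. For even $p$, replace $x$ by $|x|$ and $-\infty$ by $0$. The function $\psi$ is bounded because $p\ge3$. It is nonnegative and satisfies $\mathcal A\psi=-1$. So $\E\tau'\le\sup\psi<\infty$. On the domain of integration, $\Phi(y)-\Phi(z)\le H$. Rescaling $y$ and $z$ by $u_*$ therefore gives $\sup\psi\le Cu_*^2e^H$ for $u_*\ge1$. Markov's inequality gives the upper tail.

For the lower tail, let $\Psi(u)=e^{(1-\eps)\Phi(|u|)}$ on $[-u_*,u_*]$. Then
\[
\mathcal A\Psi(u)\le(1-\eps)\Psi(u)\big(\Phi''(|u|)-\eps\Phi'(|u|)^2\big).
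\]
Here we used that, for odd $p$, the inward drift is stronger on the negative side. We have $\Phi''(|u|)\le1$, and $\Phi'(|u|)\ge|u|/2$ wherever $\Phi''(|u|)>0$. So the right side is positive only if $u^2\le4/\eps$, and $\mathcal A\Psi\le C_\eps$. Also $\E[\Psi(U(0));|U(0)|\le u_*]\le\eps^{-1/2}$. Stopping at the exit from $[-u_*,u_*]$ gives
\[
\P(\tau'\le t)\le2e^{-u_*^2/2}+(\eps^{-1/2}+C_\eps t)e^{-(1-\eps)H}.
\]
Take $t=\frac12\gamma^2e^{(1-3\eps)H}$ and use $u_*^2/2\ge H$.
\end{proof}

\begin{proof}[Proof of (c)]
Write $U=\sqrt Q\,\bar U$, $s=\lambda^2Q^{p-2}t$ and $\gamma=\lambda Q^{(p-2)/2}\bar\gamma$. Then $T_*$ corresponds to $s=I_p/(p-1)$, and
\[
d\bar U=\big(\bar\gamma\bar U^{p-1}-\tfrac12\bar\gamma^2\bar U\big)ds+Q^{-1/2}\bar\gamma\,d\bar B
\]
for a Brownian motion $\bar B$. Fix a small $\epsilon>0$. Define $y$ and $\bar\gamma$ by
\begin{equation}\label{eq:schedule}
\bar\gamma=y^{-p}+y^{p-2},\qquad\dot y=\tfrac12\bar\gamma^2y,\qquad y(0)=\epsilon,
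\end{equation}
until the time $s_1$ at which $y=1/\epsilon$. Keep $\bar\gamma$ constant afterwards. The schedule is obtained by sampling $\gamma/w$ at the times $\ell h$. In the variable $s$, the mesh of this grid tends to zero.

With $z=y^{1-p}$ we have $\dot y=\bar\gamma(y^{p-1}+z)-\frac12\bar\gamma^2y$. The function $q=y^2$ satisfies $\dot q=(1+q^{p-1})^2/q^{p-1}$. Integration by parts then gives
\[
s_1\le\int_0^\infty\frac{q^{p-1}\,dq}{(1+q^{p-1})^2}=\frac{I_p}{p-1},\qquad
\int_0^{s_1}z^2\,ds\le\int_0^\infty\frac{dq}{(1+q^{p-1})^2}=\frac{p-2}{p-1}\,I_p=\frac{R^2}Q .
\]
Shift $U(0)$ by $\epsilon\sqrt Q$, and add the drift $\sqrt Q\,z$ to $\bar B$ on $[0,s_1]$. Under the shifted law, $\bar U\to y$ uniformly on $[0,s_1]$ in probability as $Q\to\infty$, by Gronwall's inequality. On the next interval, of length $4/\bar\gamma^2\le4\epsilon^2$, the threshold in \eqref{eq:bihari} for $\bar U$ satisfies
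\[
b^{p-2}\le\frac{\bar\gamma\,(1+o(1))}{2(1-e^{-2})}\le0.6\,\epsilon^{2-p}.
\]
So under the shifted law, the explosion occurs before $s_1+4\epsilon^2$ with probability $1-o(1)$. Under the same law, with probability $1-o(1)$, the Cameron--Martin density of the shift is at most $\exp(\frac12(R^2+\epsilon^2Q)+o(Q))$. Under the original law, this explosion therefore has probability at least $\exp(-\frac12(R^2+\epsilon^2Q)-o(Q))$. Taking $\epsilon$ small proves the claim.
\end{proof}

\end{document}
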